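\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\prob}{\mathcal{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\Bin}{\mathrm{Bin}}
\newenvironment{pf}[1][Proof]{\par\smallskip{\itshape #1:}\ }{\hfill$\blacksquare$\par\medskip}

\begin{document}

\title{A Worst-Case Max-Flow Min-Cut Theorem with Applications in Reliability and Independence-in-Cut}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
How small can the capacity of a random network with $N$ relays be, if every cut between source and terminal has expected value at least $c$? For independent unit links of probability at least $\lambda$, with parallel links allowed, we show that the least expected capacity is $c\,\ee^{-a(\lambda)N/c}$, up to a factor depending only on $\lambda$. The exponent $a(\lambda)$ is explicit and tends to $(\ln2)^2$ as $\lambda\to0$. Positive capacity is therefore guaranteed from the sharp threshold $c\sim a(\lambda)N/\ln N$ onwards. For $\lambda\ge0.705$ we also prove an exact bound: $k$ link-disjoint paths are at least as reliable as $k$ node-disjoint paths with $N/k$ relays each. For undirected networks whose links are only independent within every cut, the capacity bound holds with twice the exponent, and for small $\lambda$ some increase is unavoidable.
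\end{abstract}

\section{Introduction}

The rate at which a source can send information to a terminal equals the value of the smallest cut between them~\cite{ff}, and network coding extends this equality to multicast~\cite{acly}. When links are random, the smallest \emph{expected} value of a cut, $c_{\min}$, is easy to compute and bounds the expected capacity from above. It is natural to ask how much of $c_{\min}$ the network actually delivers.

Ramamoorthy, Shi and Wesel~\cite{rsw} studied this question for particular random graphs. Costa and Barros~\cite{cb} proposed a general answer. Their Theorem~1 states that if the links crossing each cut are independent (\emph{independence-in-cut}), then with high probability the capacity lies within a factor $1\pm\epsilon$ of $c_{\min}$. Here $\epsilon$ has order $\lambda^{-1}\sqrt{\ln N/N}$, where $N$ is the number of relays and $\lambda$ is the smallest nonzero link probability. The proof, however, credits every pair of nodes across a cut with probability at least $\lambda$. When some pairs cannot be linked the statement fails: $N$ disjoint two-hop paths with independent links of probability $1/2$ have $c_{\min}=N/2$ and capacity close to $N/4$.

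We determine the best guarantee that the three parameters $N$, $\lambda$ and $c_{\min}$ can give. Our contributions are these:
\begin{itemize}
\item \emph{A Worst-Case Max-Flow Min-Cut Theorem:} With independent links and fixed $\lambda$, the capacity has at least the mean, and obeys the Chernoff lower-tail bound, of a Poisson variable whose mean has order $c_{\min}\ee^{-a(\lambda)N/c_{\min}}$. The topology is arbitrary.
\item \emph{Extremal Networks:} Parallel chains match this bound up to a factor depending on $\lambda$. They are simple graphs when $\lambda\ge0.382$, and may use parallel links otherwise. For $\lambda\ge0.705$, a network containing $k$ link-disjoint paths from source to terminal separates them with probability at most $(1-\lambda^{1+N/k})^k$. This is attained whenever $k$ divides $N$.
\item \emph{Capacity Bounds under Independence-in-Cut:} In undirected networks, independence within every cut costs at most a factor two in the exponent, and for small $\lambda$ it does cost something. Independence within the source--terminal cuts alone is far weaker: at $\lambda=1/2$ the threshold for positive capacity rises from order $N/\ln N$ to $N/2$.
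\end{itemize}

The corresponding all-terminal problem is classical. Lomonosov and Polesskii~\cite{lp} showed that, for a given number of nodes and a given even edge connectivity, a cycle of bundles of links is the least reliable network. A \emph{global} expected minimum cut of order $\ln N$ suffices for connectivity~\cite{alon} and for the concentration of all cuts~\cite{karger}. These results do not apply when only the cuts between source and terminal are known to be large. In that case the union bound over $2^N$ cuts needs $c_{\min}$ of order $N$.

The closest two-terminal bounds we know are those of Brecht and Colbourn~\cite{bc} for reliability and of Carey and Hendrickson~\cite{ch} for expected flow. Both fix a family of paths and ask which of them survive, so they decay exponentially in the path lengths. Even a simple graph can have order $N$ link-disjoint paths while every path has length at least of order $\sqrt N$: route them through completely joined layers of about $\sqrt N$ nodes. Our bounds charge each relay once, however many paths cross it. For exponentially distributed capacities, Lyons, Pemantle and Peres~\cite{lpp} bound the expected flow from below by an effective conductance, which also decreases with path length. Feng, Fu and Guo~\cite{ffg} recently gave an approximation scheme for the two-terminal reliability of a given network, whereas our question is extremal.

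Section~\ref{sec:main} proves the main theorem. Section~\ref{sec:chain} treats the extremal networks and the exact reliability bound, and Section~\ref{sec:iic} treats dependent links. Section~\ref{sec:conc} records what remains open.

\section{Main Result}
\label{sec:main}

Fix $\lambda\in(0,1)$.

\begin{definition}
A \emph{$\lambda$-network} is a finite graph on $n$ nodes, directed or undirected, with parallel links allowed. Each link $e$ is present with a probability $p_e\ge\lambda$, and then has unit capacity. The network has a source $s$ and a set $T\not\ni s$ of $\alpha$ terminals. For a terminal $t$, the $N=n-2$ nodes other than $s$ and $t$ are the \emph{relays}.
\end{definition}

\begin{definition}
The \emph{cut} defined by a set $S$ of nodes consists of the links from $S$ to its complement. It is an \emph{$s$-$t$-cut} if $s\in S$ and $t\notin S$. Its value is the total capacity of its links. The capacity $C_{s;t}$ is the least value of an $s$-$t$-cut, and $C_{s;T}=\min_{t\in T}C_{s;t}$. We write $c_{\min}$ for the least expected value of an $s$-$t$-cut over all $t\in T$, and we assume $c_{\min}>0$.
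\end{definition}

\begin{definition}
For nonnegative integer random variables of finite mean, write $Y\succeq Z$ if $\E\varphi(Y)\ge\E\varphi(Z)$ for every nondecreasing concave function $\varphi$ on $[0,\infty)$.
\end{definition}

This is the increasing concave order~\cite{ss}. We write $\Poi(m)$ for a Poisson variable of mean $m$. The exponent in our bounds is
\begin{equation}
\label{eq:a}
a=a(\lambda)=\max_{d\in\{1,2,\dots\},\ \lambda\le p\le1}\ dp\,\ln\frac1{1-(1-p)^d}.
\end{equation}
Lemma~\ref{le:a} below shows that $0<a\le(\ln2)^2$. Let $F$ be the positive root of $\ee^{F/2}=1+F/a$, and put
\[
\beta=F+F^2/a,\qquad K=\beta+15 .
\]
These constants depend only on $\lambda$. For all $\lambda\le1/2$ we have $a>1/3$, hence $F<6$ and $K<129$.

\begin{theorem}
\label{th:main}
In a $\lambda$-network with independent links, every terminal $t$ satisfies $C_{s;t}\succeq\Poi(m)$, where
\[
m=\frac{c_{\min}}{K}\exp\left(-\frac{aN}{c_{\min}}\right).
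\]
Consequently, for $0<\epsilon<1$,
\[
\E C_{s;t}\ge m,\qquad \prob(C_{s;T}=0)\le\alpha\ee^{-m},\qquad \prob\big(C_{s;T}\le(1-\epsilon)m\big)\le\alpha\ee^{-\epsilon^2m/2}.
\]
\end{theorem}

The proof removes the relays one at a time along a maximum flow of the expected network. Each relay is replaced by independent Poisson links from the source, and each removal raises a potential by at most $a$. We prepare for it with five lemmas, the first of which describes the exponent.

\begin{lemma}
\label{le:a}
The maximum in \eqref{eq:a} is attained, $0<a(\lambda)\le(\ln2)^2$, and $a(\lambda)\to(\ln2)^2$ as $\lambda\to0$. If $\lambda\ge(3-\sqrt5)/2=0.3819\ldots$, then $a(\lambda)=\lambda\ln(1/\lambda)$, attained at $d=1$, $p=\lambda$.
\end{lemma}

\begin{pf}
The expression in \eqref{eq:a} is continuous in $p$, positive for $p<1$, and at most $-d\ln(1-(1-\lambda)^d)$, which tends to $0$ as $d\to\infty$. So a positive maximum exists.

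With $y=\ee^{-dp}\ge(1-p)^d$, the expression is at most $\ln y\,\ln(1-y)$. The derivative of this function has the sign of $(1-y)\ln(1-y)-y\ln y$, which is concave on $[0,1/2]$ and vanishes at both ends. By symmetry, $\ln y\,\ln(1-y)$ is largest at $y=1/2$, where it equals $(\ln2)^2$. Taking $p=(\ln2)/d$ with $d$ large gives the limit.

Now let $p\ge(3-\sqrt5)/2$ and $q=1-p$, so that $q+q^2\le1$. Put $b_d=-d\ln(1-q^d)$. We have $b_2\le b_1$, because $(1-q)(1+q)^2=1+q(1-q-q^2)\ge1$. For $d\ge2$, convexity gives $-\ln(1-q^{d+1})\le-q\ln(1-q^d)$, and $(d+1)q\le d$, so $b_{d+1}\le b_d$. Thus $d=1$ is optimal. Finally, $p\ln(1/p)$ decreases for $p\ge1/\ee$, and $(3-\sqrt5)/2>1/\ee$.
\end{pf}

Next we compare two distributions with Poisson distributions.

\begin{lemma}
\label{le:poi}
(i) If $X$ is Bernoulli with mean at least $y$, then $X\succeq\Poi(y)$.

(ii) If $A$ and $B$ are independent Poisson variables with means $H$ and $f$, and $H\le f/15$, then $\min(A,B)\succeq\Poi\big(H(1-\ee^{-f/2})\big)$.
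\end{lemma}

\begin{pf}
Part (i) follows from $\varphi(j)\le\varphi(0)+j(\varphi(1)-\varphi(0))$, valid for all integers $j\ge0$.

For (ii), note that on the nonnegative integers $\varphi-\varphi(0)$ is a nonnegative combination of the functions $\min(x,j)$, $j\ge1$, and of their limit $x$. It suffices to treat $\min(x,j)$.

Write $B=A'+B'$ with independent Poisson summands of means $H$ and $f-H$. For $i\le j$ we have $\prob(B<i)\le\prob(A<j)\prob(B'<i)$. Hence
\[
\E\min(A,j)-\E\min(A,B,j)=\sum_{i=1}^j\prob(A\ge i)\prob(B<i)\le\prob(A<j)\,\E(A-B')_+ .
\]
The Poisson identity $\E[A\psi(A)]=H\,\E\psi(A+1)$ and Markov's inequality give
\[
\E(A-B')_+\le\E\big[A\mathbf 1_{\{A>B'\}}\big]=H\prob(A\ge B')\le H\,\E4^{A-B'}=H\ee^{(15H-3f)/4}\le H\ee^{-f/2}.
\]
On the other hand, for $y\le H$,
\[
\frac{d}{dy}\,\E\min(\Poi(y),j)=\prob(\Poi(y)<j)\ge\prob(A<j).
\]
Lowering the mean of $A$ by $H\ee^{-f/2}$ therefore reduces $\E\min(A,j)$ at least as much as taking the minimum with $B$ does.
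\end{pf}

The following lemma is the source of the exponent $a$. The use of a flow argument to select one random link with prescribed probabilities is borrowed from fair contention resolution~\cite{fv}.

\begin{lemma}
\label{le:select}
Let $O$ be a set of independent links with $p_e\ge\lambda$. Let $0<f_e\le p_e$ and $f=\sum_{e\in O}f_e$. There is a randomized rule that selects at most one link, selects only present links, and selects each $e$ with probability exactly $\ee^{-a/f}f_e/f$.
\end{lemma}

\begin{pf}
Regard each joint state of the links as a supplier that holds its own probability and can serve the links present in it. Link $e$ demands $\ee^{-a/f}f_e/f$. By the supply--demand theorem~\cite{ff}, all demands can be met if no set of links demands more than the total supply able to serve it. Such an allocation defines the rule. We must therefore show that, for each nonempty $J\subseteq O$,
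\begin{equation}
\label{eq:hall}
P_J\ge\ee^{-a/f}f_J/f,
\end{equation}
where $f_J=\sum_{e\in J}f_e$ and $P_J$ is the probability that some link of $J$ is present.

Let $J$ have $d$ links with average probability $p$. Then $p\ge\lambda$ and $f_J\le\min(f,dp)$. By the AM--GM inequality and \eqref{eq:a},
\[
P_J\ge1-(1-p)^d\ge\ee^{-a/(dp)}.
\]
This gives \eqref{eq:hall} if $dp\ge f$. Otherwise let $p'=\min(1,f/d)\ge p$. The ratio $(1-(1-p)^d)/p$ is nonincreasing in $p$, so
\[
\frac{P_J}{f_J}\ge\frac{1-(1-p')^d}{dp'}\ge\frac{\ee^{-a/f}}f .
\]
The last step follows from \eqref{eq:a} if $p'=f/d$, and from $d\le f$ if $p'=1$.
\end{pf}

We also need a consequence of the known submodularity of maximum flow in its sources~\cite{megiddo}.

\begin{lemma}
\label{le:concave}
Fix a directed network with deterministic capacities, and nodes $u_e\ne s$ indexed by $e\in O$. Let $\Lambda(x)$ be its $s$-$t$-capacity after adding, for each $e$, a link $s\to u_e$ of capacity $x_e$. Let $Z_j$ be a sum of $j$ independent, identically distributed coordinate vectors of $\mathbb R^O$. If $\varphi$ is nondecreasing and concave, then so is the sequence $g(j)=\E\varphi(\Lambda(Z_j))$.
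\end{lemma}

\begin{pf}
Monotonicity is clear. We have $\Lambda(x)=\min_U[b(U)+x(U)]$, where $U$ ranges over the node sets containing $t$ but not $s$, $b(U)$ is the original capacity entering $U$, and $x(U)=\sum_{e:u_e\in U}x_e$. The function $b$ is submodular.

Let $y,z$ be coordinate vectors, and let $U_1,U_2$ be optimal for $x+y$ and $x+z$. Using $U_1\cap U_2$ for $x+y+z$ and $U_1\cup U_2$ for $x$ yields
\[
\Lambda(x+y+z)+\Lambda(x)\le\Lambda(x+y)+\Lambda(x+z).
\]
Both terms on the right are at least $\Lambda(x)$, so the same inequality holds for $\varphi\circ\Lambda$. Averaging over $x=Z_j$ and two further independent vectors $y,z$ gives $g(j+2)+g(j)\le2g(j+1)$.
\end{pf}

These tools allow us to remove one relay.

\begin{lemma}
\label{le:remove}
Consider a directed acyclic network with independent Bernoulli or Poisson link capacities, and a relay $v$ whose incoming links all start at $s$. Suppose that the outgoing links $e=(v,u_e)$ of $v$ form a set $O$ as in Lemma~\ref{le:select}, and that the total incoming capacity is $\Poi(rf)$ with $0<r\le1/15$. Define $r'\in(0,r)$ by
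\begin{equation}
\label{eq:r}
\beta+1/r'=\ee^{a/f}(\beta+1/r).
\end{equation}
Delete $v$, and replace each $e\in O$ by a link $s\to u_e$ of independent capacity $\Poi(r'f_e)$. Then the old and new $s$-$t$-capacities satisfy $C\succeq C'$.
\end{lemma}

\begin{pf}
Fix $\varphi$ and condition on the links not incident with $v$. Apply Lemma~\ref{le:concave} to the network they form, choosing coordinate $e$ with probability $f_e/f$. By Poisson splitting,
\[
\E\varphi(C')=\E g(\Poi(r'f)).
\]
Let $A$ be the capacity entering $v$, with mean $H=rf$. We have $C\ge\Lambda(x)$ whenever $\sum_ex_e\le A$ and each $x_e$ is at most the capacity of $e$. In each of two cases we find $y\ge r'f$ with $\E\varphi(C)\ge\E g(\Poi(y))$, which suffices. Both cases use
\begin{equation}
\label{eq:elem}
1-\ee^{-z}\ge z/(1+z)\qquad(z\ge0).
\end{equation}

\emph{Case $f\le F$.} Apply the rule of Lemma~\ref{le:select}. If $A\ge1$ and a link is selected, let $x$ be its coordinate vector. Otherwise let $x=0$. With $y=(1-\ee^{-H})\ee^{-a/f}$, Lemma~\ref{le:poi}(i) gives
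\[
\E\varphi(C)\ge(1-y)g(0)+yg(1)\ge\E g(\Poi(y)).
\]
By \eqref{eq:elem}, $\beta(1-\ee^{-a/f})\ge\beta a/(a+F)=F\ge f$. Using \eqref{eq:elem} again, with $z=H$,
\[
\frac fy\le\ee^{a/f}\left(\frac1r+f\right)\le\ee^{a/f}\left(\frac1r+\beta\big(1-\ee^{-a/f}\big)\right)=\frac1{r'} .
\]

\emph{Case $f>F$.} As a minimum of linear functions, $C$ is concave in each link capacity, and it is nondecreasing. The same holds for $\varphi(C)$. By Lemma~\ref{le:poi}(i), we may replace the capacities of the links $e\in O$, one at a time, by independent variables $\Poi(f_e)$ without increasing $\E\varphi(C)$.

Represent the new vector of capacities as $Z_B$, where the $Z_j$ are partial sums of a single sequence and $B$ is an independent $\Poi(f)$ variable. Take $x=Z_{\min(A,B)}$. With $y=H(1-\ee^{-f/2})$, Lemma~\ref{le:poi}(ii) gives
\[
\E\varphi(C)\ge\E g(\min(A,B))\ge\E g(\Poi(y)).
\]
Since $f>F$, convexity gives $\ee^{f/2}\ge1+f/a$. Thus $\ee^{-f/2}\le a/(a+f)\le1-\ee^{-a/f}$ by \eqref{eq:elem}, and $y\ge rf\ee^{-a/f}\ge r'f$.
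\end{pf}

It remains to account for all the removals.

\begin{pf}[Proof of Theorem~\ref{th:main}]
Fix $t\in T$ and write $c=c_{\min}$. The network with deterministic capacities $p_e$ has an $s$-$t$-flow $(f_e)$ of value $c$. After cancelling cycles, its support is acyclic, with no link entering $s$ or leaving $t$. Delete everything outside the support and orient the links along the flow. This cannot increase $C_{s;t}$.

Replace the capacity of each link $e$ leaving $s$ by $\Poi(r_ef_e)$ with $r_e=1/15$. By concavity and Lemma~\ref{le:poi}(i), this can only lower the $s$-$t$-capacity in the order $\succeq$.

Now remove the relays in topological order. We maintain that each link $e$ currently leaving $s$ has an independent capacity $\Poi(r_ef_e)$ with $r_e\le1/15$, and that the flows $f_e$ of these links sum to $c$. Define
\[
\Psi=\sum_{e\text{ leaving }s}f_e\,\Phi(r_e),\qquad\Phi(r)=\ln(\beta+1/r).
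\]
Initially $\Psi=c\ln K$. The function $\Phi$ is convex, since $\Phi''(r)=r^{-2}-\beta^2(1+\beta r)^{-2}>0$.

All links entering the next relay $v$ start at $s$. Let $f$ be the flow through $v$, and let $r$ be the average of $r_e$ over these links, with weights $f_e/f$. The capacity entering $v$ is $\Poi(rf)$, so Lemma~\ref{le:remove} applies, and flow conservation preserves the invariant. By Jensen's inequality, the deleted links contributed at least $f\Phi(r)$ to $\Psi$. By \eqref{eq:r}, the new ones contribute $f\Phi(r')=f\Phi(r)+a$.

After at most $N$ removals, all links go from $s$ to $t$. The capacity is then $\Poi(m')$ with $m'=\sum_er_ef_e$, and Jensen's inequality gives
\[
c\ln(\beta+c/m')\le\Psi\le c\ln K+aN .
\]
Hence $m'\ge m$ and $C_{s;t}\succeq\Poi(m)$.

The choices $\varphi(x)=x$ and $\varphi(x)=\min(x,1)$ give $\E C_{s;t}\ge m$ and $\prob(C_{s;t}=0)\le\ee^{-m}$. The choice $\varphi(x)=-\ee^{-\epsilon x}$ gives
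\[
\prob\big(C_{s;t}\le(1-\epsilon)m\big)\le\exp\big(\epsilon(1-\epsilon)m-m(1-\ee^{-\epsilon})\big)\le\ee^{-\epsilon^2m/2}.
\]
A union bound over the terminals finishes the proof.
\end{pf}

\section{Chain Networks}
\label{sec:chain}

\subsection{Capacity Bounds for Chain Networks}

The formula \eqref{eq:a} suggests which networks are the worst ones.

\begin{definition}
The \emph{chain network} $Q(k,\ell,d,p)$ consists of $k$ chains from $s$ to a single terminal $t$, each with $\ell$ relays of its own. Consecutive nodes of a chain are joined by a \emph{bundle} of $d$ parallel links. The links are independent and have probability $p$.
\end{definition}

\begin{theorem}
\label{th:chain}
Let $(d,p)$ attain the maximum in \eqref{eq:a}, and put $\pi=1-(1-p)^d\in(0,1)$. Given $N\ge k\ge1$, pad $Q(k,\lfloor N/k\rfloor,d,p)$ with isolated nodes so that it has $N$ relays. This $\lambda$-network has $c_{\min}=kdp$ and, with $m$ as in Theorem~\ref{th:main},
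\[
\E C_{s;t}\le\frac K\pi\,m,\qquad\prob(C_{s;t}=0)\ge\exp\left(-\frac{K}{dp(1-\pi)}\,m\right).
\]
For $\lambda\ge(3-\sqrt5)/2$ we may take $d=1$ and $p=\lambda$, and the graph is then simple.
\end{theorem}

\begin{pf}
Every $s$-$t$-cut contains a bundle of each chain, and the cut around $s$ contains exactly one. So $c_{\min}=kdp$. Let $\ell=\lfloor N/k\rfloor$. Since $\pi=\ee^{-a/(dp)}$,
\[
\pi^{\ell+1}\le\pi^{N/k}=\ee^{-aN/c_{\min}}=Km/c_{\min}.
\]
A chain carries at most the capacity of its first bundle, and carries nothing unless each of its other $\ell$ bundles has a present link. Hence $\E C_{s;t}\le kdp\,\pi^\ell\le Km/\pi$. Moreover,
\[
\prob(C_{s;t}=0)=(1-\pi^{\ell+1})^k\ge\exp\big(-k\pi^{\ell+1}/(1-\pi)\big),
\]
which gives the second bound. The last assertion follows from Lemma~\ref{le:a}.
\end{pf}

Thus $m$ cannot be improved by more than a factor depending on $\lambda$, either as a mean or as an error exponent. In particular, the threshold for positive capacity is sharp.

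\begin{cor}
\label{cor:threshold}
Fix $\lambda,\delta\in(0,1)$ and let $N\to\infty$.

(i) Every $\lambda$-network with independent links and $c_{\min}\ge(1+\delta)aN/\ln N$ has $C_{s;T}\ge N^{\delta/3}$ with probability $1-O(\exp(-N^{\delta/3}))$.

(ii) There are $\lambda$-networks with independent links and $c_{\min}\ge(1-\delta)aN/\ln N$ for which $\prob(C_{s;t}=0)\to1$.
\end{cor}

\begin{pf}
In (i), $m\ge aN^{\delta/(1+\delta)}/(K\ln N)\ge N^{\delta/2}$ for large $N$. Apply Theorem~\ref{th:main} with $\epsilon=1/2$ and $\alpha\le N+1$. For (ii), take the least $k$ with $kdp\ge(1-\delta)aN/\ln N$ in Theorem~\ref{th:chain}. Then $\E C_{s;t}\le N^{1-1/(1-\delta)+o(1)}\to0$.
\end{pf}

\begin{remark}
Suppose that $s$ and $t$ are joined by $k$ link-disjoint paths, and each link is kept on the toss of a fair coin. Then $c_{\min}\ge k/2$ and $a=(\ln2)/2$, so the expected capacity is at least $k\,2^{-N/k}/258$. The number of paths needed to keep $s$ and $t$ connected with high probability, in every graph, is $(1+o(1))N/\log_2N$.
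\end{remark}

\begin{remark}
The conclusion $C_{s;t}\approx c_{\min}$ of~\cite{cb} requires much more. The usual Chernoff and union bounds give $\prob\big(C_{s;t}\le c_{\min}-\sqrt{2c_{\min}(N\ln2+u)}\big)\le\ee^{-u}$. Conversely, $Q(N,1,d,\lambda)$ has expected capacity $c_{\min}-\frac N2\E|Y-Y'|$, where $Y,Y'$ are independent $\Bin(d,\lambda)$ variables. For fixed $\lambda$ this loss has order $\sqrt{Nc_{\min}}$. So, on arbitrary topologies, a vanishing relative error is guaranteed only when $c_{\min}/N\to\infty$.
\end{remark}

\subsection{Chain Networks Are the Least Reliable}

When links are reliable enough, the bound on the disconnection probability can be made exact. Let $\lambda_0=0.7044\ldots$ be the root of $\lambda^{3/2}+2\lambda=2$.

\begin{theorem}
\label{th:exact}
Let $\lambda\ge\lambda_0$. If the graph of a $\lambda$-network with independent links contains $k$ link-disjoint paths from $s$ to $t$, then
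\begin{equation}
\label{eq:exact}
\prob(C_{s;t}=0)\le\big(1-\lambda^{1+N/k}\big)^k .
\end{equation}
Equality holds for $Q(k,\ell,1,\lambda)$, for all $k$ and $\ell$. For each $\lambda<\lambda_0$, inequality \eqref{eq:exact} fails for $Q(1,1,2,\lambda)$, which has two link-disjoint paths.
\end{theorem}

This is a two-terminal counterpart of the theorem of Lomonosov and Polesskii. For paths of total length $L$, the disjoint-path bound~\cite{bc} gives $(1-\lambda^{L/k})^k$. Theorem~\ref{th:exact} replaces $L$, which can be as large as $k(N+1)$, by $N+k$. Its proof rests on one inequality.

\begin{lemma}
\label{le:ineq}
Let $h_d(x)=1-(1-x)^d$. If $\lambda\ge\lambda_0$, $d\ge1$ and $0<x\le\lambda$, then
\[
h_d(x\lambda^{1/d})\le h_d(x)\,h_d(\lambda).
\]
For $\lambda<\lambda_0$ this fails at $d=2$, $x=\lambda$.
\end{lemma}

\begin{pf}
The function $xh_d'(x)/h_d(x)=d/\sum_{i=0}^{d-1}(1-x)^{-i}$ is nonincreasing. Hence $h_d(x\lambda^{1/d})/h_d(x)$ is nondecreasing in $x$, and it suffices to consider $x=\lambda$.

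For $d=1$ there is equality. For $d=2$, put $u=\sqrt\lambda$. Expansion gives
\[
h_2(\lambda)^2-h_2(\lambda^{3/2})=u^3(1-u)^2(u^3+2u^2-2),
\]
which is nonnegative exactly when $\lambda\ge\lambda_0$.

Let $d\ge3$ and $q=1-\lambda$. Since $1-\lambda^{1+1/d}=q+\lambda(1-\lambda^{1/d})$, the claim is equivalent to
\[
(1+y_d/d)^d\ge2-q^d,\qquad\text{where}\quad y_d=\frac{d\lambda(1-\lambda^{1/d})}{1-\lambda}=\frac d{\sum_{i=1}^d\lambda^{-i/d}} .
\]
The first expression for $y_d$ increases with $d$, and the second increases with $\lambda$. As $\lambda>0.7$ and $0.888^3>0.7$, we get $y_d\ge7(1-0.888)>0.78$. Therefore $(1+y_d/d)^d\ge(1+0.78/3)^3=1.26^3>2$.
\end{pf}

\begin{pf}[Proof of Theorem~\ref{th:exact}]
By monotonicity we may assume that all links have probability $\lambda$. Keep only the support of an acyclic $0$--$1$ flow of value $k$, oriented along the flow. Each remaining relay has equal in-degree and out-degree.

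We again remove the relays in topological order. At each stage all links are independent, exactly $k$ of them leave $s$, and these have probabilities $x_1,\dots,x_k\le\lambda$. Initially $\prod_ix_i=\lambda^k$.

Let the next relay $v$ have in-degree $d$, and let $x$ be the geometric mean of the probabilities of its incoming links. Two applications of the AM--GM inequality show that $v$ is reached with a probability $\rho\ge h_d(x)$. Call an outgoing link of $v$ \emph{usable} if it is present and $v$ is reached. Let $J$ be the number of usable links, and put $x'=x\lambda^{1/d}\le\lambda$. For $j\ge1$,
\begin{align*}
\prob(J\ge j)&=\rho\,h_d(\lambda)\,\prob\big(\Bin(d,\lambda)\ge j\mid\Bin(d,\lambda)\ge1\big)\\
&\ge h_d(x')\,\prob\big(\Bin(d,x')\ge j\mid\Bin(d,x')\ge1\big)=\prob\big(\Bin(d,x')\ge j\big).
\end{align*}
Here we used Lemma~\ref{le:ineq} and the monotone likelihood ratio of the binomial family.

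Given $J$, the set of usable links is uniform among the sets of that size, and it is independent of the links not incident with $v$. It can thus be coupled to contain a set that includes each outgoing link independently with probability $x'$. Delete $v$, and let its outgoing links start at $s$ with probability $x'$ each. The coupling shows that $\prob(C_{s;t}=0)$ does not decrease. The product $\prod_ix_i$ is multiplied by exactly $\lambda$.

At the end, $k$ links join $s$ to $t$, and $\prod_ix_i\ge\lambda^{k+N}$. By AM--GM as before, $\prod_i(1-x_i)\le(1-\lambda^{1+N/k})^k$. This proves \eqref{eq:exact}.

Equality for $Q(k,\ell,1,\lambda)$ is immediate. Finally, $Q(1,1,2,\lambda)$ connects $s$ to $t$ with probability $h_2(\lambda)^2$, whereas \eqref{eq:exact} would promise $h_2(\lambda^{3/2})$. By Lemma~\ref{le:ineq}, this promise is false for $\lambda<\lambda_0$.
\end{pf}

\section{Networks with Independence-in-Cut}
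\label{sec:iic}

All networks in this section are undirected. The independence-in-cut property of~\cite{cb} may be required of all cuts, or only of those separating a fixed source and terminal. The two versions behave differently.

\begin{definition}
A network is \emph{independent in all cuts} if the links of each cut are mutually independent. It is \emph{independent in $s$-$t$-cuts} if this holds for each $s$-$t$-cut.
\end{definition}

\begin{theorem}
\label{th:iic}
(i) For $\lambda$-networks that are independent in all cuts, the conclusions of Theorem~\ref{th:main} hold with
\[
m=\frac{c_{\min}}{2K}\exp\left(-\frac{2aN}{c_{\min}}\right).
\]

(ii) There are absolute constants $\lambda_1,\gamma>0$ and $a^*>(\ln2)^2$ with the following property. For all $k,L\ge1$, some $\lambda_1$-network that is independent in all cuts has $N=k(2L-1)$, $c_{\min}=k\gamma$ and
\[
\prob(C_{s;t}>0)\le k\exp(-a^*N/c_{\min}).
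\]
In particular, $2a$ cannot be replaced by $a$ in (i) when $\lambda\le\lambda_1$.
\end{theorem}

\begin{pf}
For (i) we use the classical maximum-cut argument (cf.~\cite{erdos}). Let $M$ be a cut of largest expected value. For any cut $D$, the symmetric difference $M\triangle D$ is also a cut. By maximality, $\sum_{e\in D\setminus M}p_e\le\sum_{e\in D\cap M}p_e$. The links of $M$ thus form a subnetwork with independent links in which every $s$-$t$-cut has expected value at least $c_{\min}/2$. Apply Theorem~\ref{th:main} to it, noting that $c\,\ee^{-aN/c}$ increases with $c$.

For (ii), form a triangle $x,y,z$ whose sides are bundles of $d$ links. The links of $xy$ and $yz$ have probability $1-2^{-1/d}$, and those of $xz$ have probability $1-(3/4)^{1/d}$. Under independence, the three bundles would contain a present link with probabilities $1/2$, $1/2$ and $1/4$.

We draw the indicators of these three events as follows. Let $I_{xy}$ and $I_{yz}$ be independent fair bits. Set $I_{xz}=1$ exactly when $I_{xy}=I_{yz}$ and a further independent fair bit equals $1$. The indicators have the right means and are pairwise independent. Given the indicators, draw the bundles independently, each from its product distribution conditioned on its indicator. The links of any two bundles are then mutually independent, and $x$ is connected to $z$ with probability $1/4+1/8=3/8$.

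Join $s$ to $t$ by $k$ internally disjoint strings of $L$ independent triangles, where the node $z$ of one triangle is the node $x$ of the next. A cut contains at most two sides of each triangle, so the network is independent in all cuts. It has $N=k(2L-1)$ and $c_{\min}=k\gamma$, where
\[
\gamma=d\big(1-2^{-1/d}\big)+d\big(1-(3/4)^{1/d}\big).
\]
With $a^*=\frac\gamma2\ln(8/3)$ we get $\prob(C_{s;t}>0)\le k(3/8)^L\le k\exp(-a^*N/c_{\min})$. As $d\to\infty$, $\gamma\to\ln(8/3)$, and
\[
a^*\to\tfrac12\ln^2(8/3)=0.4810\ldots>0.4804\ldots=(\ln2)^2 .
\]
Fix a large enough $d$ and let $\lambda_1=1-(3/4)^{1/d}$. For the last assertion, let $L\to\infty$ and compare with the bound $\prob(C_{s;t}>0)\ge1-\ee^{-m}$, recalling that $a\le(\ln2)^2$.
\end{pf}

By the argument of Corollary~\ref{cor:threshold}, the threshold for positive capacity under independence in all cuts lies asymptotically between $aN/\ln N$ and $2aN/\ln N$. Under the weaker version of the property, the union bound can be exactly right.

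\begin{theorem}
\label{th:weak}
A $\frac12$-network that is independent in $s$-$t$-cuts satisfies $\prob(C_{s;t}=0)\le2^{N-2c_{\min}}$. For every $N\ge1$, some such network has $c_{\min}=N/2$ and $C_{s;t}=0$ with probability one.
\end{theorem}

\begin{pf}
For $p\ge1/2$ we have $1-p\le4^{-p}$. So each of the at most $2^N$ $s$-$t$-cuts has value zero with probability at most $4^{-c_{\min}}$.

For the example, take $N$ disjoint two-hop paths. On each path, let an independent fair coin choose which one of the two links is present. Every $s$-$t$-cut contains exactly one link of each path, so its links are independent and its expected value is $N/2$. No path is ever complete.
\end{pf}

\section{Conclusions}
\label{sec:conc}

On arbitrary topologies, the fraction of $c_{\min}$ that a random network is sure to deliver is governed by $N/c_{\min}$, the number of relays per unit of expected flow. For independent links we found this fraction up to a factor depending on $\lambda$, together with the sharp threshold for positive capacity. For $\lambda\ge\lambda_0$ and $k$ dividing $N$, equal node-disjoint paths are exactly the least reliable way to join two nodes by $k$ link-disjoint paths.

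Two exponents are not determined here. For simple graphs with $\lambda<(3-\sqrt5)/2$, Theorem~\ref{th:main} applies, but our matching examples may need parallel links. Under independence in all cuts, we know only that the best exponent lies between $a(\lambda)$ and $2a(\lambda)$, and that it exceeds $a(\lambda)$ when $\lambda$ is small.

\end{document}
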